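# Sharp accuracy of approximations of solutions to Fredholm equations by Gaussian kernel networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fredholm integral equations; Gaussian kernel networks; model complexity; variable-basis approximation; Kolmogorov widths

**Abstract.** Uniform approximation of solutions to Fredholm equations with the Gaussian kernel by networks with $n$ Gaussian units is studied. Let $\kappa_n=(c_d\,d!\,n)^{1/d}$, where $c_1=1$, $c_2=2$, and $c_d=d+1$ for $d\ge3$. On every compact set in $\mathbb R^d$ with nonempty interior, the worst-case error is shown to be $\exp(-\kappa_n\ln\kappa_n+O(\kappa_n))$. On rectangular domains with $d\ne2$, the second term of the exponent is also determined exactly. The lower bounds allow arbitrary centers and weights. Networks with $n$ units are thus as accurate as optimal linear models of dimension $c_dn$.

## 1. Introduction

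Problems in image restoration, potential theory, and elasticity often lead to a *Fredholm equation of the second kind*

$$\phi(x)-\lambda\int_X S(x,y)\phi(y)\,dy=f(x),\qquad x\in X\subset\mathbb R^d. \tag{1}$$

Its solution can be replaced with a surrogate $f+\sum_{i=1}^n w_iS(\cdot,y_i)$, computed by a network with $n$ kernel units. We consider the Gaussian kernel $S(x,y)=e^{-\|x-y\|^2}$. Let $E_n$ be the supremum-norm error of the best surrogate, in the worst case over data with $\|f\|_{\mathcal L^1}\le1$. Gnecco, Kůrková, and Sanguineti [1, Theorem 2(i)] proved that for $|\lambda|\operatorname{vol}X<1$ and $n\ge(d+1)/2$,

$$E_n\le\frac{4|\lambda|}{1-|\lambda|\operatorname{vol}X}\sqrt{\frac{(d+1)\ln(2en)+\ln4}{n}}. \tag{2}$$

Faster rates follow from work in neighboring areas. The coresets of Phillips and Tai [2] give the order $\sqrt{d\ln n}/n$. For fixed $X$, kernel interpolation gives $\exp(-\gamma n^{1/d}\ln n)$ for some $\gamma>0$ [3, Section 11.4]. Sharp results are available in one variable. Karvonen [4] determined the errors of linear methods in the Gaussian Hilbert space up to subexponential factors. Ma, Wu, and Yang [5] found, up to constant factors, the number of components needed to approximate Gaussian mixtures. The exact leading exponent for piecewise analytic targets and variable widths was obtained in [6]. We know of no result that determines the best $\gamma$ for free centers when $d\ge2$.

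In this paper, we determine it in every dimension. Put

$$c_d:=\begin{cases}d,&d\le2,\\ d+1,&d\ge3,\end{cases}\qquad \kappa_n:=(c_d\,d!\,n)^{1/d},\qquad H_d:=\sum_{j=1}^d\frac1j .$$

For every compact $X$ with nonempty interior and every $\lambda\neq 0$ for which (1) is uniquely solvable, we prove

$$E_n=\exp\big(-\kappa_n\ln\kappa_n+O(\kappa_n)\big). \tag{3}$$

When $X$ is a rectangular box and $d\ne2$, we prove the sharper formula

$$E_n=\left(\frac{e^{H_d}(\operatorname{vol}X)^{2/d}+o(1)}{8\,\kappa_n}\right)^{\kappa_n}. \tag{4}$$

Optimal $n$-dimensional linear spaces satisfy the same formulas with $1$ in place of $c_d$. So for $d\ge2$, no method with fixed centers attains (3).

The upper bound requires reproducing about $c_d$ moments per unit. Related counts occur in the theory of sums of powers. Generic complex moments need one node per $d+1$ conditions [7], and arbitrary real moments need at most twice as many [8]. For $d=2$, complex nodes placed on lines achieve asymptotically one node per two conditions [9]. These results do not bound the weights or locate the nodes, and we need both. Our construction borrows the use of perfect codes from [10] and degeneration along a convex subdivision from [11,12].

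Section 2 fixes the setting and Section 3 describes the spectrum of the kernel. Section 4 constructs measures with few atoms and prescribed moments. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 is a brief discussion, and Appendix A contains a technical lemma.

## 2. Surrogate solutions and their worst-case errors

Let $X\subset\mathbb R^d$ be compact with positive measure, and let $T_Sw:=\int_XS(\cdot,y)w(y)\,dy$. Throughout, $\lambda\ne0$ and $1/\lambda$ is not an eigenvalue of $T_S$ on $\mathcal C(X)$. By the Fredholm alternative, $I-\lambda T_S$ has a bounded inverse. So (1) has a unique continuous solution $\phi_f$ for each $f\in\mathcal C(X)$.

Let $G:=\{S(\cdot,y)\mid y\in\mathbb R^d\}$, and let $\operatorname{span}_nG$ consist of the linear combinations of at most $n$ elements of $G$. We write $\|g-\mathcal N\|_{\sup}$ for the distance from $g$ to a set $\mathcal N$ and define

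$$e(\mathcal N):=\sup_{f\in\mathcal C(X),\ \|f\|_{\mathcal L^1}\le1}\|\phi_f-f-\mathcal N\|_{\sup},\qquad E_n:=e(\operatorname{span}_nG),\qquad W_n:=\inf_{\dim\mathcal N\le n}e(\mathcal N).$$

The infimum is over linear subspaces of $\mathcal C(X)$, so $W_n$ is a Kolmogorov width.

The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the equation and on fixed parameters, but never on $f$, $n$, or polynomial degrees.

**Proposition 1.** *For every nonempty $\mathcal N\subseteq\mathcal C(X)$ closed under multiplication by scalars,*

$$c\,e(\mathcal N)\le\sup_{\|w\|_{\mathcal L^1(X)}\le1}\|T_Sw-\mathcal N\|_{\sup}\le C\,e(\mathcal N),$$

*where $c,C$ depend only on $X$ and $\lambda$.*

**Proof.** We have $\|T_Sw\|_{\sup}\le\|w\|_{\mathcal L^1}$ and $\phi_f-f=\lambda T_S\phi_f=(I-\lambda T_S)^{-1}\lambda T_Sf$. Hence $\|\phi_f\|_{\mathcal L^1}\le C\|f\|_{\mathcal L^1}$, which gives the first inequality. A continuous $w$ equals $\phi_f$ for $f=w-\lambda T_Sw$, and $\|f\|_{\mathcal L^1}\le C\|w\|_{\mathcal L^1}$. The second inequality follows by density. □

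A *box* $Q$ is the image of some $\prod_j[-R_j,R_j]$, with $R_j>0$, under a rigid motion. Rigid motions preserve $S$, so we may take $Q$ to be this product. With $x_j=R_j\xi_j$, $y_j=R_j\eta_j$, and $r_j:=R_j^2/2$,

$$S(x,y)=e^{-\|x\|^2}K(\xi,\eta)e^{-\|y\|^2},\qquad K(\xi,\eta):=\prod_{j=1}^de^{4r_j\xi_j\eta_j}. \tag{5}$$

We set

$$\Lambda(Q):=\tfrac18e^{H_d}(\operatorname{vol}Q)^{2/d}=e^{H_d}(r_1\cdots r_d)^{1/d}.$$

## 3. Expansion of the kernel on a box

Let $t_a(\cos\theta)=\cos a\theta$ be the Chebyshev polynomials, and let $t_\alpha$, $\alpha\in\mathbb N_0^d$, be their tensor products. We write $|\alpha|=\sum_j\alpha_j$. For functions on $[-1,1]^d$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the probability measure $d\omega=\prod_j d\xi_j/\big(\pi\sqrt{1-\xi_j^2}\big)$.

First let $d=1$. The operator $\mathcal K$ on $\mathcal L^2(\omega)$ with kernel $e^{4r\xi\eta}$ satisfies

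$$\langle\mathcal Kh,h\rangle=\sum_{m\ge0}\frac{(4r)^m}{m!}\langle h,\xi^m\rangle^2. \tag{6}$$

So it has eigenvalues $\sigma_0\ge\sigma_1\ge\dots>0$ and a corresponding orthonormal basis of eigenfunctions $\psi_a$. Put $\tau_a:=r^a/a!$. The two basic estimates in the next proof follow the calculations in [4].

**Proposition 2.**

(i) $c\,\tau_a\le\sigma_a\le e^{C\sqrt{a+1}}\tau_a$.

(ii) *For $l\ge0$, $|\langle\psi_a,t_{a+l}\rangle|\le e^{C\sqrt{a+1}-l}$. Moreover, $\|\psi_a\|_{\sup}+\|\psi_a'\|_{\sup}\le C(a+1)^3$.*

(iii) *Let $j$ be sufficiently large, $l\ge\sqrt j$, and $p$ a polynomial of degree at most $j$. Its orthogonal projection $p^*$ onto $\operatorname{span}\{\psi_0,\dots,\psi_{j+l}\}$ satisfies $\|p-p^*\|_{\sup}\le j^{-l/3}\|p\|_2$.*

**Proof.** (i) Interpolation at the zeros of $t_a$ approximates $\xi^m$ within $2^{1-a}\binom ma$. So if $\|h\|_2\le1$ and $h$ is orthogonal to the polynomials of degree less than $a$, then

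$$\langle\mathcal Kh,h\rangle\le4\tau_a\sum_{l\ge0}\frac{(4r)^l}{l!}\binom{a+l}{l}\le e^{C\sqrt{a+1}}\tau_a. \tag{7}$$

Here we used $\binom{a+l}l\le z^{-l}(1-z)^{-a-1}$ with $z=1/(2\sqrt{a+1})$.

The coefficient of $\xi^{b-2i}$ in $t_b$ has modulus at most $2^{b-2i}\binom{b-i}i$, and $(b-i)!^2\le b!\,(b-2i)!$. By (6) and the Cauchy–Schwarz inequality, every $h$ satisfies

$$\langle h,t_b\rangle^2\le\langle\mathcal Kh,h\rangle\,\tau_b^{-1}\sum_{i\ge0}\frac{r^{2i}}{i!^2}.$$

Since $\sum_{b\le a}\tau_a/\tau_b\le e^r$, the orthogonal projection $\mathcal P_a$ onto the polynomials of degree at most $a$ satisfies

$$\|\mathcal P_ah\|_2^2\le C\tau_a^{-1}\langle\mathcal Kh,h\rangle. \tag{8}$$

Now (i) follows from (7), (8), and the min-max principle.

(ii) We have $\sigma_a\langle\psi_a,t_{a+l}\rangle^2\le\langle\mathcal Kt_{a+l},t_{a+l}\rangle$. By (7) and (i),

$$\langle\psi_a,t_{a+l}\rangle^2\le Ce^{C\sqrt{a+l+1}}\,r^l/l!,$$

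which gives the first claim. For the second, sum the Chebyshev series, using also $|\langle\psi_a,t_m\rangle|\le1$ and $|t_m'|\le m^2$.

(iii) By (8), $|\langle p,\psi_{j+i}\rangle|\le C(\sigma_{j+i}/\tau_j)^{1/2}\|p\|_2$. Also $\tau_{j+i}/\tau_j\le(r/j)^i$. So for $i>\sqrt j$, parts (i) and (ii) give

$$\|\langle p,\psi_{j+i}\rangle\psi_{j+i}\|_{\sup}\le(C/\sqrt j)^i\|p\|_2.$$

Summing over $i>l$ completes the proof. □

For general $d$, let $\sigma_\alpha$ and $\psi_\alpha$ be the products of the eigenvalues and eigenfunctions associated with $r_1,\dots,r_d$. By Proposition 2, the expansion

$$K(\xi,\eta)=\sum_\alpha\sigma_\alpha\psi_\alpha(\xi)\psi_\alpha(\eta) \tag{9}$$

converges uniformly. A set of multi-indices is *lower* if, together with $\alpha$, it contains all $\beta\le\alpha$. For real $k,u>0$, define the lower set

$$A(k,u):=\{\alpha\mid\sigma_\alpha\ge(u/k)^k\}.$$

**Proposition 3.** *Fix $u>0$ and let $k\to\infty$. Eventually $|\alpha|\le2k$ on $A(k,u)$, and*

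$$|A(k,u)|=\frac{k^d}{d!}\left(1+\frac{d\ln(\Lambda(Q)/u)+o(1)}{\ln k}\right), \tag{10}$$

$$\sum_{\alpha\notin A(k,u)}\sigma_\alpha\|\psi_\alpha\|_{\sup}^2\le k^C(u/k)^k. \tag{11}$$

*Formula (10) remains valid if all multi-indices within a distance $o(k/\ln k)$ of $A(k,u)$ are added.*

**Proof.** On the simplex $\{\theta\ge0,\ |\theta|=1\}$, define the continuous function $\chi(\theta):=1+\sum_j\theta_j\ln(r_j/\theta_j)$. By Proposition 2(i) and Stirling's formula, for $\alpha\ne0$,

$$\ln\sigma_\alpha=-|\alpha|\ln|\alpha|+|\alpha|\chi(\alpha/|\alpha|)+O(\sqrt{|\alpha|}).$$

For $|\alpha|>2k$ this gives $\sigma_\alpha\le(C/k)^{|\alpha|}$. For large $k$, these indices lie outside $A(k,u)$ and contribute less than $(u/k)^k$ to (11). There are $O(k^d)$ other indices, so (11) follows from Proposition 2(ii).

Now write $|\alpha|=\rho k$ with $0<\rho\le2$, and put $s:=(\rho-1)\ln k$. Uniformly in $\alpha$,

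$$k^{-1}\ln\big(\sigma_\alpha(k/u)^k\big)=-s-\rho\ln\rho+\rho\chi(\alpha/|\alpha|)-\ln u+o(1).$$

This is always $-s+O(1)$, and it is $-s+\chi(\alpha/|\alpha|)-\ln u+o(1)$ for bounded $s$. Define

$$\Omega(\delta):=\left\{z\theta\ \Big|\ \theta\ge0,\ |\theta|=1,\ 0\le z\le k\Big(1+\frac{\chi(\theta)-\ln u+\delta}{\ln k}\Big)\right\}.$$

For fixed $\delta>0$ and large $k$, we obtain $\Omega(-\delta)\cap\mathbb Z^d\subseteq A(k,u)\subseteq\Omega(\delta)$.

Moving a point of size at least $k/2$ by $o(k/\ln k)$ changes $s$ and $\chi$ by $o(1)$. So the cubes $\alpha+[0,1)^d$, with $\alpha$ in either the original or the enlarged set, cover $\Omega(-2\delta)$ and lie in $\Omega(2\delta)$. With $\theta$ uniform on the simplex,

$$\operatorname{vol}\Omega(\delta)=\frac{k^d}{d!}\,\mathbb E\Big(1+\frac{\chi(\theta)-\ln u+\delta}{\ln k}\Big)^d.$$

The beta integral gives $\mathbb E(-\theta_j\ln\theta_j)=(H_d-1)/d$, and hence $\mathbb E\chi=\ln\Lambda(Q)$. Letting $\delta\to0$ proves (10). □

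## 4. Reproducing moments with few units

In this section, constants depend only on $d$. Vectors carry Euclidean norms and matrices operator norms. A matrix $J$ has a right inverse of norm at most $M$ exactly when $\|b\|\le M\|J^{\mathsf T}b\|$ for all $b$.

For finite $B\subset\mathbb N_0^d$, let $\Pi_B:=\operatorname{span}\{y^\alpha\mid\alpha\in B\}$. A list of real weights $a_i$ and nodes $z_i$ is a *null rule* for $\Pi_B$ if $\sum_ia_iP(z_i)=0$ for all $P\in\Pi_B$. We call it *regular* if the only $P\in\Pi_B$ with $P(z_i)=0$ and $a_i\nabla P(z_i)=0$ for all $i$ is zero. Equivalently, the moment map

$$\Phi_B(w,y):=\Big(\sum_iw_iy_i^\alpha\Big)_{\alpha\in B}$$

vanishes at $(a,z)$ and has a surjective derivative there. Perturbing such a rule produces all small moment vectors, and scaling its weights then produces all the others.

**Proposition 4.** *For each integer $s\ge2$, there are positive integers $L_j\le Cs$ and a regular null rule for $\Pi_B$, where $B:=\prod_j\{0,\dots,L_j-1\}$, with at most $(1+C/s)|B|/c_d$ nodes. Its weights are integers of modulus at most $2^{6s}$, and its node coordinates are positive integers at most $Cs$.*

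**Proof.** Define a *$q$-family* to be $q$ regular null rules for the same space, with nonzero weights and equally many nodes, such that no nonzero polynomial in the space vanishes at the nodes of all $q$ rules.

Let $Z_0$ and $Z_1$ be the even and odd integers in $[1,2s]$, and put $\mu_e:=\sum_{z\in Z_e}\binom{2s-1}{z-1}\delta_z$. The measure $\mu_0-\mu_1$ is a finite difference of order $2s-1$, so it annihilates polynomials of degree at most $2s-2$. In dimension one, it is a $1$-family with $2s$ nodes and $|B|=2s-1$.

In dimension three, take $B=\{0,\dots,2s-2\}^3$. For $e\in\{0,1\}^3$, let $\mu_e$ and $Z_e$ be the product measure and the product grid, and let $\bar e$ be the complementary word. The four measures $\mu_e-\mu_{\bar e}$ with $e_1=0$ are null rules with $2s^3$ nodes each. Together their nodes form $\{1,\dots,2s\}^3$, on which no nonzero element of $\Pi_B$ vanishes.

To check regularity, let $P\in\Pi_B$ vanish with its gradient on $Z_e\cup Z_{\bar e}$. On an axis-parallel line meeting either grid, $P$ has $s$ double zeros, so it vanishes on that line. Hence $P$ vanishes on $Z_{e'}$ whenever $e'$ differs from $e$ or $\bar e$ in at most one place. This covers all eight words, so $P=0$. We have obtained a $4$-family.

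Next, let $\nu_1,\dots,\nu_q$ be a $q$-family for $\Pi_B$. Add a variable of degree at most $q$, and put

$$\nu_j':=\sum_{i=1}^q\nu_i\otimes\delta_{i+j},\qquad j=0,\dots,q.$$

These are null rules for $B\times\{0,\dots,q\}$. Suppose that $P$ and its gradient vanish at the nodes of $\nu_j'$. Regularity of $\nu_i$ gives $P(\cdot,i+j)=0$ for every $i$. If $z$ is a node of some $\nu_i$, then $P(z,\cdot)$ therefore has $q$ distinct zeros, one of them double. Thus $P(z,\cdot)=0$ for all such $z$, and $P=0$.

If instead $P$ vanishes at the nodes of all the $\nu_j'$, then each such $P(z,\cdot)$ has $q+1$ zeros, and again $P=0$. So the $\nu'_j$ form a $(q+1)$-family.

This step preserves the ratio $q\cdot(\text{nodes per rule})/|B|$. Starting from dimension one for $d\le2$, and from dimension three otherwise, we get a $c_d$-family for which the ratio is at most $(2s/(2s-1))^3$. □

The next proposition joins copies of this rule. Write $L\gamma:=(L_j\gamma_j)_j$.

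**Proposition 5.** *Let $\emptyset\ne\Gamma\subseteq\{0,\dots,s^3\}^d$ and $D:=\bigcup_{\gamma\in\Gamma}(L\gamma+B)$. There is a null rule for $\Pi_D$ with at most $(1+C/s)|D|/c_d$ nodes, $|a_i|\le1$, and $z_i\in[-\frac12,\frac12]^d$, such that*

$$\sup_{[-1,1]^d}|P|\le\exp(s^C)\max_i\big(|P(z_i)|+|a_i|\,\|\nabla P(z_i)\|\big),\qquad P\in\Pi_D. \tag{12}$$

**Proof.** Call a quantity *moderate* if it is at most $\exp(s^C)$. A product of $s^C$ moderate quantities is moderate. Define

$$h_\gamma(\alpha):=\sum_{j=1}^d\sum_{i=1}^{\gamma_j}(2\alpha_j-2iL_j+1)=2\gamma\cdot\alpha+h_\gamma(0),\qquad h:=\max_{\gamma\in\Gamma}h_\gamma.$$

For $\alpha\in L\gamma+B$, the odd integer $2\alpha_j-2iL_j+1$ is positive exactly when $i\le\gamma_j$. So $h_\gamma(\alpha)\ge h_{\gamma'}(\alpha)+1$ for every $\gamma'\ne\gamma$.

Introduce variables $p=(w_{\gamma i},y_{\gamma i})$, and let $p_0$ consist of one copy of the rule from Proposition 4 for each $\gamma\in\Gamma$. For $0\le\varepsilon\le1$, with $0^0=1$, put

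$$F_\varepsilon(p)_\alpha:=\sum_{\gamma\in\Gamma}\varepsilon^{h(\alpha)-h_\gamma(\alpha)}\sum_iw_{\gamma i}\,y_{\gamma i}^{\alpha-L\gamma},\qquad\alpha\in D.$$

Then $F_0$ is a direct product of copies of $\Phi_B$. Hence $F_0(p_0)=0$, and $J:=F_0'(p_0)$ is a surjective integer matrix with moderate norm. As $\det JJ^{\mathsf T}\ge1$ and $|D|\le s^C$, it has a right inverse with norm bounded by a moderate $M\ge1$.

On the ball $\|p-p_0\|\le\frac12$, all node coordinates lie in $[\frac12,Cs]$. So there is a moderate $M_1\ge1$, independent of $\varepsilon$, such that on this ball

$$\|F_0''\|\le M_1,\qquad\|F_\varepsilon-F_0\|+\|F_\varepsilon'-F_0'\|\le M_1\varepsilon.$$

Apply Lemma A.1 with $\delta=1/(4MM_1)$ and $\varepsilon=1/(8M^2M_1^2)$. It gives a zero $p_*$ of $F_\varepsilon$ at which $F_\varepsilon'$ has a right inverse $R$ with $\|R\|\le2M$.

Now set

$$\tilde w_{\gamma i}:=\varepsilon^{-h_\gamma(0)}w_{\gamma i}y_{\gamma i}^{-L\gamma},\qquad \tilde y_{\gamma i,j}:=\varepsilon^{-2\gamma_j}y_{\gamma i,j}.$$

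These functions and their first derivatives are moderate on the ball. Choose a moderate $\rho\ge1$ so that all coordinates of $\Theta(p):=(\tilde w,\tilde y)/\rho$ have modulus at most $\frac12$ there. Then

$$\Phi_D\circ\Theta=\Sigma F_\varepsilon,\qquad \Sigma:=\operatorname{diag}\big(\rho^{-1-|\alpha|}\varepsilon^{-h(\alpha)}\big).$$

So $\Theta(p_*)$ is a null rule, and at it $\Phi_D'$ has the right inverse $\Theta'(p_*)R\Sigma^{-1}$, of moderate norm. The transpose of $\Phi_D'$ sends the coefficients of $P$ to $(P(z_i),a_i\nabla P(z_i))_i$. This gives (12). □

The factor $\exp(s^C)$ would be too large if Proposition 5 were applied directly in degree $k$. We apply it in degree polylogarithmic in $k$ and then take preimages under a Chebyshev polynomial.

**Proposition 6.** *Let $k$ be large and let $A\subset[0,3k]^d$ be a nonempty lower set. Let $A^*$ consist of the multi-indices within distance $Ck/\ln^2k$ of $A$. For $v$ in the closed unit ball of $\mathbb R^A$, there are measures $\nu_v=\sum_{i=1}^Nw_i(v)\delta_{\eta_i(v)}$ on $[-1,1]^d$, with $w_i,\eta_i$ continuous in $v$, such that*

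$$\int t_\alpha\,d\nu_v=v_\alpha\quad(\alpha\in A),\qquad N\le\Big(1+\frac C{\ln^2k}\Big)\frac{|A^*|}{c_d},\qquad\sum_i|w_i(v)|\le e^{(\ln k)^C}.$$

**Proof.** Put $s:=\lceil\ln^2k\rceil$, $m:=\lceil k/s^2\rceil$, $\mathcal I:=\{0,\dots,m-1\}^d$, and

$$\Gamma:=\{(\lfloor\alpha_j/(mL_j)\rfloor)_j\mid\alpha\in A\}\subseteq\{0,\dots,s^3\}^d.$$

Take $D$ and $(a_i,z_i)$ from Proposition 5. The sets $D$ and $A':=mD+\mathcal I$ are lower, and $A\subseteq A'\subseteq A^*$.

Write $z_i=\cos\vartheta_i$ coordinatewise. Consider the map

$$\Phi(w,\theta):=\Big(\sum_i\sum_{j\in\mathcal I}w_{ij}\,t_\alpha(\cos\theta_{ij})\Big)_{\alpha\in A'}$$

near the base point $w_{ij}=a_i$, $\theta_{ij}=(\vartheta_i+2\pi j)/m$. It involves at most $(1+C/s)|A'|/c_d$ nodes. In one variable,

$$\frac1m\sum_{j=0}^{m-1}\cos\frac{a(\vartheta+2\pi j)}m=\begin{cases}\cos(a\vartheta/m),&m\mid a,\\0,&\text{otherwise.}\end{cases} \tag{13}$$

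So at the base point, each component of $\Phi$ is either zero or $m^d\sum_ia_it_\gamma(z_i)$ with $\gamma\in D$. The latter also vanishes, since $t_\gamma\in\Pi_D$.

Let $J$ be the derivative of $\Phi$ at the base point. Take $P=\sum_{\alpha\in A'}b_\alpha t_\alpha$ with $\|J^{\mathsf T}b\|\le1$. We shall bound $\|b\|$. The univariate polynomial $t_\beta t_m^\gamma$ has degree exactly $\beta+m\gamma$, so by triangularity

$$P(y)=\sum_{\beta\in\mathcal I}t_\beta(y)\,P_\beta\big(t_m(y_1),\dots,t_m(y_d)\big),\qquad P_\beta\in\Pi_D.$$

This gives $U(\vartheta)=V(\vartheta)Y(\vartheta)$, where

$$U_j:=P\Big(\cos\frac{\vartheta+2\pi j}m\Big),\qquad V_{j\beta}:=t_\beta\Big(\cos\frac{\vartheta+2\pi j}m\Big),\qquad Y_\beta:=P_\beta(\cos\vartheta).$$

The matrix $V$ is a tensor product of univariate matrices $V_l$. By (13),

$$(V_l^{\mathsf T}V_l)_{\beta\beta'}=\frac m2\big(\mathbf 1_{\beta=\beta'}+\mathbf 1_{\beta=\beta'=0}+\cos\vartheta^{(l)}\,\mathbf 1_{\beta+\beta'=m}\big),$$

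where $\vartheta^{(l)}$ is the $l$th coordinate of $\vartheta$. At $\vartheta_i$ these cosines have modulus at most $\frac12$. So the least eigenvalue is at least $m/4$, and $\|V(\vartheta_i)^{-1}\|\le2^d$. Also $\|\partial_lV\|\le m^d$.

The condition $\|J^{\mathsf T}b\|\le1$ gives $\|U(\vartheta_i)\|\le1$ and $|a_i|\,\|\partial_lU(\vartheta_i)\|\le1$. From $U=VY$ and its derivative,

$$\|Y(\vartheta_i)\|+|a_i|\,\|\partial_lY(\vartheta_i)\|\le k^C.$$

The coordinates of $\vartheta_i$ have sines of modulus at least $\sqrt3/2$. Hence (12) bounds every $P_\beta$, and then $P$, by $e^{(\ln k)^C}$ on $[-1,1]^d$. Parseval's identity gives $\|b\|\le M:=e^{(\ln k)^C}$. Thus $J$ has a right inverse of norm at most $M$.

Within distance one of the base point, $\|\Phi''\|\le M_1:=k^C$. Apply Lemma A.1 with $\delta=1/(2MM_1)$. It represents every vector of norm at most $1/(4M^2M_1)$, continuously and with weights of modulus at most $2$. To finish, extend $v$ by zero to $A'$, represent $v/(4M^2M_1)$, and multiply the weights by $4M^2M_1$. □

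## 5. Accuracy estimates for Gaussian kernel networks

We now combine the expansion of Section 3 with the measures of Section 4.

**Theorem 1.** *Let $X$ be contained in a box $Q$, and let $u>\Lambda(Q)$. There is $n_0$ such that for all $n\ge n_0$ and all $f\in\mathcal C(X)$,*

$$\|\phi_f-f-\operatorname{span}_nG\|_{\sup}\le\Big(\frac u{\kappa_n}\Big)^{\kappa_n}\|f\|_{\mathcal L^1}.$$

*This accuracy is attained with centers in $Q$ and with output weights whose moduli sum to at most $e^{(\ln n)^C}\|f\|_{\mathcal L^1}$.*

**Proof.** As in Proposition 1, it suffices to approximate $T_Sw$ with $\|w\|_{\mathcal L^1}\le1$. By (5),

$$T_Sw(x)=e^{-\|x\|^2}\int K(\xi,\eta)\,d\mu(\eta),$$

where $\mu$ is a measure on $[-1,1]^d$ with total variation at most one.

Put $k:=\kappa_n$, $A:=A(k,u)$, and $A^+:=A+\{0,\dots,\lceil k^{2/3}\rceil\}^d$. Apply Proposition 6 to the lower set $A^+$. By Proposition 3, the number of atoms is at most

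$$\frac{k^d}{c_d\,d!}\left(1+\frac{d\ln(\Lambda(Q)/u)+o(1)}{\ln k}\right),$$

which is less than $n$ for large $n$.

We next pass from Chebyshev moments to moments of eigenfunctions. For $b$ in the closed unit ball of $\mathbb R^A$, define

$$F_b:=\sum_{\alpha\in A}b_\alpha\psi_\alpha,\qquad v(b):=(\langle F_b,t_\beta\rangle)_{\beta\in A^+},\qquad\Psi(b):=\Big(\int\psi_\alpha\,d\nu_{v(b)}\Big)_{\alpha\in A}.$$

Bessel's inequality gives $\|v(b)\|\le1$, so $\Psi$ is well defined and continuous. The measures $\nu_{v(b)}$ and $F_b\,d\omega$ agree on $\Pi_{A^+}$. By Proposition 2(ii), truncating the Chebyshev series of its factors approximates each $\psi_\alpha$, $\alpha\in A$, by an element of $\Pi_{A^+}$ within $k^Ce^{C\sqrt k-k^{2/3}}\le e^{-\sqrt k}$. Therefore, for large $k$,

$$\|\Psi(b)-b\|\le|A|^{1/2}\big(e^{(\ln k)^C}+1\big)e^{-\sqrt k}\le\tfrac12.$$

If $\|b^*\|\le\frac12$, the map $b\mapsto b^*+b-\Psi(b)$ sends the unit ball into itself. By Brouwer's fixed point theorem, $b^*$ lies in the image of $\Psi$.

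The vector $(\int\psi_\alpha\,d\mu)_{\alpha\in A}$ has norm at most $k^C$. After scaling, we obtain a measure $\nu$ with at most $n$ atoms and total variation at most $e^{(\ln k)^C}$, such that $\mu-\nu$ annihilates every $\psi_\alpha$ with $\alpha\in A$.

By (5), $g(x):=e^{-\|x\|^2}\int K(\xi,\eta)\,d\nu(\eta)$ is a network with centers in $Q$ and weights of the stated size. By (9) and (11),

$$\|T_Sw-g\|_{\sup}\le e^{(\ln k)^C}(u/k)^k.$$

Running the argument with a slightly smaller $u>\Lambda(Q)$ absorbs the prefactor and the constant from Proposition 1. □

Theorem 1 uses the same dictionary and the same norms as (2), and it needs no smallness assumption on $\lambda$.

## 6. Optimality of the estimates

For $d\ge3$ we count sign patterns, following Warren [13] and Maiorov [14]. Warren's theorem [13, Theorem 3] states that $m\ge s$ real polynomials of degree at most $\ell\ge1$ in $s$ variables realize at most $(4e\ell m/s)^s$ sign vectors in $\{-1,1\}^m$. For $d=2$ we use the rank of a moment matrix, as was done in one variable in [5].

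**Theorem 2.** *Let $X$ contain a box $Q$. Then*

$$\liminf_{n\to\infty}\kappa_nE_n^{1/\kappa_n}\ge\begin{cases}\Lambda(Q),&d\ne2,\\ e^{-25}\Lambda(Q),&d=2.\end{cases}$$

**Proof.** Let $\mathcal E_n$ be the set of sums $\sum_{i=1}^nw_ie^{\zeta_i\cdot\xi}$ on $[-1,1]^d$ with arbitrary real parameters. By (5), if $g\in\operatorname{span}_nG$, then the restriction of $e^{\|x\|^2}g$ to $Q$ belongs to $\mathcal E_n$.

Let $F\ne0$ be a combination of eigenfunctions with eigenvalues at least $\sigma>0$. Then $F=\int K(\cdot,\eta)h(\eta)\,d\omega(\eta)$ with $\|h\|_2\le\|F\|_2/\sigma$. So on $Q$ we have $e^{-\|x\|^2}F=T_Sw$, where $w$ is supported in $Q$ and $\|w\|_{\mathcal L^1}\le C\|F\|_2/\sigma$. Proposition 1 gives

$$E_n\ge c\,\sigma\,\frac{\|F-\mathcal E_n\|_{\sup}}{\|F\|_2}. \tag{14}$$

*Case $d\ge3$.* Fix $0<u<\Lambda(Q)$. Put $k:=\kappa_n$, $A:=A(k,u)$, $N:=|A|$, and $s:=(d+1)n=k^d/d!$. By (10), for large $n$,

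$$1+c/\ln k\le N/s\le2.$$

By Proposition 2(ii), the function $F_b=\sum_{\alpha\in A}b_\alpha\psi_\alpha$ satisfies $\|\nabla F_b\|_{\sup}\le k^C\|b\|\le k^C\|F_b\|_{\sup}$. So there is an integer $M\le k^C$ such that every $\|F_b\|_{\sup}$ is at most twice the maximum of $|F_b|$ on the grid $\{-1+2i/M\mid0\le i\le M\}^d$. By the Hahn–Banach theorem, there are linear combinations $\ell_\alpha$ of evaluations on this grid with $\ell_\alpha(F_b)=b_\alpha$ and $|\ell_\alpha(h)|\le2\|h\|_{\sup}$ for all $h$.

For $h\in\mathcal E_n$, the number $\ell_\alpha(h)$ is a polynomial of degree at most $dM+1$ in the $s$ variables $w_ie^{-\sum_j\zeta_{ij}}$ and $e^{2\zeta_{ij}/M}$.

Let $q:=\lceil e^{\ln^3k}\rceil$. Suppose that for each $b\in\{1/q,\dots,q/q\}^A$, some $h\in\mathcal E_n$ satisfies $\|F_b-h\|_{\sup}<1/(4q)$. Then $|\ell_\alpha(h)-b_\alpha|<1/(2q)$. So the $qN$ polynomials

$$\ell_\alpha(h)-(i+\tfrac12)/q,\qquad\alpha\in A,\quad1\le i\le q,$$

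realize at least $q^N$ sign vectors. Warren's theorem gives $q^{N/s-1}\le8e(dM+1)$, and hence $\ln q\le C\ln^2k$. This is false for large $k$.

Thus some $F_b$ with $\|F_b\|_2\le\sqrt N$ has distance at least $1/(4q)$ from $\mathcal E_n$. By (14), $E_n\ge e^{-o(k)}(u/k)^k$. Now let $u$ tend to $\Lambda(Q)$.

*Case $d=1$.* Apply Proposition 2(iii) with $p=t_n$, $j=n$, and $l=\lceil\sqrt n\rceil$. For large $n$, the function $F:=p^*$ takes alternating values of modulus at least $\frac12$ at $n+1$ points. By Rolle's theorem and induction, a nonzero element of $\mathcal E_n$ has at most $n-1$ zeros. So $\|F-\mathcal E_n\|_{\sup}\ge\frac12$, and (14) gives

$$E_n\ge c\,\sigma_{n+l}\ge e^{-o(n)}(er_1/n)^n.$$

This is the claim, since $\kappa_n=n$ and $\Lambda(Q)=er_1$.

*Case $d=2$.* Put $j:=\lfloor\sqrt n\rfloor$. Let $\Delta^\alpha h$ be the forward difference of order $\alpha$ at the origin, with step $1/(2j)$, and define

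$$\mathcal H(h):=\big(\Delta^{\beta+\beta'}h\big)_{\beta,\beta'\in\{0,\dots,j\}^2}.$$

Then $\|\mathcal H(h)\|\le(j+1)^216^j\|h\|_{\sup}$. A single exponential gives a matrix of rank one. So $\mathcal H(h)$ is singular for $h\in\mathcal E_n$, because $n<(j+1)^2$.

Let $p(\xi):=\binom{2j\xi}j$ and $P(\xi_1,\xi_2):=p(\xi_1)p(\xi_2)$. On $[-1,1]$ we have $|p|\le\binom{3j-1}{j}\le8^j$. Also $\Delta^\alpha P=\mathbf 1_{\alpha=(j,j)}$, so $\mathcal H(P)$ is a permutation matrix. Its distance from the singular matrices is one, and therefore

$$\|P-\mathcal E_n\|_{\sup}\ge(j+1)^{-2}16^{-j}.$$

Apply Proposition 2(iii) to both factors of $P$, with $l=\lceil21j/\ln j\rceil$. The product $F$ of the two projections satisfies $\|F\|_2\le64^j$ and $\|P-F\|_{\sup}\le3\cdot64^je^{-7j}$. Since $e^7>1024$, this error is negligible compared with the preceding lower bound. By (14), Proposition 2(i), and Stirling's formula,

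$$E_n\ge e^{-o(j)}\,1024^{-j}\sigma_{(j+l,j+l)}\ge e^{-42j-o(j)}\,1024^{-j}\big(e^2r_1r_2/j^2\big)^j.$$

As $\kappa_n=2j+O(1)$, the lower limit is at least $e^{-20}\sqrt{r_1r_2}/16$, which exceeds $e^{-25}\Lambda(Q)$. □

The next theorem combines the upper and lower estimates and compares networks with linear models.

**Theorem 3.** *Let $X$ have nonempty interior.*

(i) *Formula (3) holds. If $X$ is a box and $d\ne2$, then (4) holds.*

(ii) *The widths $W_n$ satisfy (3) with $(d!\,n)^{1/d}$ in place of $\kappa_n$. If $X$ is a box, they satisfy (4) with the same replacement, in every dimension.*

(iii) $\displaystyle\lim_{n\to\infty}\frac{\ln E_n}{\ln W_n}=c_d^{1/d}$. *If $X$ is a box and $d\ne2$, then $E_n=W_{c_dn}\,e^{o(n^{1/d})}$.*

**Proof.** Part (i) follows from Theorems 1 and 2, applied to a box containing $X$ and a box contained in $X$.

For (ii), put $k:=(d!\,n)^{1/d}$. If $X\subseteq Q$ and $u>\Lambda(Q)$, then $|A(k,u)|\le n$ for large $n$. By (9), (11), and Proposition 1, the span of the functions $e^{-\|x\|^2}\psi_\alpha$, $\alpha\in A(k,u)$, has error at most $k^C(u/k)^k$.

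If $Q\subseteq X$ and $u<\Lambda(Q)$, then $|A(k,u)|>n$ for large $n$. Given a space $\mathcal N$ of dimension at most $n$, choose a unit vector $b\in\mathbb R^{A(k,u)}$ such that $F_b$ is orthogonal in $\mathcal L^2(\omega)$ to the restriction of $e^{\|x\|^2}\mathcal N$ to $Q$. Its supremum-norm distance from that space is at least one. The argument for (14) gives $e(\mathcal N)\ge c(u/k)^k$.

Part (iii) follows from (i) and (ii). □

## 7. Discussion

For a fixed Fredholm equation with the Gaussian kernel, the estimate (2) can be replaced with the two-sided estimate (3), and on boxes with $d\neq2$ by the asymptotic formula (4). Theorem 3 measures the benefit of adjustable centers. For $d\ge3$, each of the $d+1$ parameters of a unit is worth one dimension of an optimal linear model. A unit is worth two dimensions in the plane and one on the line.

The results are asymptotic in $n$ for fixed $d$ and $X$, and the threshold $n_0$ has not been estimated. They concern the existence of networks and not the performance of training algorithms. For $d=2$, and for domains other than boxes, the leading term of the exponent is exact, but the second term is only bounded from both sides.

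## Appendix A. A quantitative surjectivity lemma

The following is a standard form of Graves' theorem [15].

**Lemma A.1.** *Let $F$ be continuously differentiable on the closed Euclidean ball with center $p_0$ and radius $\delta$. Let $J$ have a right inverse $R$ with $\|R\|\le M$, and suppose that $\|F'-J\|\le1/(2M)$ on the ball. Then $F'$ has a right inverse of norm at most $2M$ at every point of the ball. For $\|v-F(p_0)\|\le\delta/(2M)$, the equation $F(p)=v$ has a solution in the ball that depends continuously on $v$.*

**Proof.** Since $\|I-F'R\|\le\frac12$, the matrix $R(F'R)^{-1}$ is the required right inverse. The map $z\mapsto z+v-F(p_0+Rz)$ is $\frac12$-Lipschitz on the ball $\|z\|\le\delta/M$ and sends this ball into itself. Its fixed point $z(v)$ is $2$-Lipschitz in $v$. Take $p=p_0+Rz(v)$. □

## References

[1] G. Gnecco, V. Kůrková, M. Sanguineti, Accuracy of approximations of solutions to Fredholm equations by kernel methods, Appl. Math. Comput. 218 (2012) 7481–7497.

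[2] J.M. Phillips, W.M. Tai, Near-optimal coresets of kernel density estimates, Discrete Comput. Geom. 63 (2020) 867–887.

[3] H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.

[4] T. Karvonen, Approximation in Hilbert spaces of the Gaussian and other weighted power series kernels, arXiv:2209.12473.

[5] Y. Ma, Y. Wu, P. Yang, On the best approximation by finite Gaussian mixtures, arXiv:2404.08913.

[6] Sharp Gaussian approximation on the line, arXiv:2612.31705.

[7] J. Alexander, A. Hirschowitz, Polynomial interpolation in several variables, J. Algebraic Geom. 4 (1995) 201–222.

[8] G. Blekherman, Z. Teitler, On maximum, typical and generic ranks, Math. Ann. 362 (2015) 1021–1031.

[9] A. De Paris, The asymptotic leading term for maximum rank of ternary forms of a given degree, arXiv:1510.08048.

[10] M.V. Catalisano, A.V. Geramita, A. Gimigliano, Ranks of tensors, secant varieties of Segre varieties and fat points, Linear Algebra Appl. 355 (2002) 263–285.

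[11] O. Viro, Patchworking real algebraic varieties, arXiv:math/0611382.

[12] J. Draisma, A tropical approach to secant dimensions, J. Pure Appl. Algebra 212 (2008) 349–363.

[13] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167–178.

[14] V.E. Maiorov, On best approximation by ridge functions, J. Approx. Theory 99 (1999) 68–94.

[15] L.M. Graves, Some mapping theorems, Duke Math. J. 17 (1950) 111–114.
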